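\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ra}{\mathsf{a}}
\newcommand{\rb}{\mathsf{b}}
\newcommand{\rc}{\mathsf{c}}

\begin{document}

\title{A Short Proof of the Dynamic Programming Theorem for Team Equilibrium in POMDPs with Delayed Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Witsenhausen asked in 1971 how agents who share their data with a delay of $T$ steps can compress what they know. Charalambous, Guvercin and Djouadi recently treated this question through person-by-person optimality. They characterized it by one dynamic programming (DP) equation per agent, with minimization over actions.

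We give a short proof of their necessary and sufficient conditions, for a finite horizon, Borel spaces and costs bounded from below. It consists of one factorization of a stochastic kernel and one telescoping sum, and it needs no densities. It uses their measurable selection hypothesis, which an appendix removes from the characterization.

We also prove compression directly, by resampling and without DP. Every strategy profile can be replaced, at no greater cost, by one that uses the common data only through the centralized posterior of the current state and all private data. Two finite examples with $T=2$ show that two further compressions asserted by those authors are false in general.
\end{abstract}

\section{Introduction}

In the delayed sharing model of Witsenhausen \cite{wit}, several agents control a partially observable Markov decision problem (POMDP). Each agent sees its own data at once and the data of the others $T$ steps later. Witsenhausen proposed that the shared data could be replaced by the posterior of the state $T$ steps ago. Varaiya and Walrand \cite{vw} showed that this can fail for $T=2$.

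Charalambous, Guvercin and Djouadi \cite{cgd} study the same model under decentralized sequential team equilibrium, that is, person-by-person optimality. Their main theorem \cite[Thm.~III.11]{cgd} gives necessary and sufficient DP conditions for an equilibrium. It is restated with information states in \cite[Thms.~III.16, III.17]{cgd}, and it is the basis of their compression claims. This paper gives a shorter proof.

\subsection{The Approach and the Results}

\subsubsection{Main Problem}
Fix the strategies of all agents but one. We must show that the optimal cost-to-go of the remaining agent solves a DP equation over actions, and that minimizing actions are optimal. We must also show that the posterior in this equation does not depend on the agent's own strategy. Throughout, the horizon is finite, the spaces are Borel and the costs are bounded from below.

\subsubsection{Contributions}
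\emph{The DP theorem.} We construct the posterior by a recursion in which the agent's strategy does not occur, and we define $V_t$ by the DP recursion. Every strategy then satisfies
\[
\text{cost-to-go}\;=\;V_t\;+\;\text{expected sum of the gaps in the DP minimizations}.
\]
Necessity, sufficiency and the structure of best responses are all read off this identity (Theorem~\ref{thm:main}). The whole argument is Lemmas~\ref{lem:fac} and~\ref{lem:priv} and the proof of that theorem. It assumes measurable minimizers, as does \cite[Rem.~III.15]{cgd}. The Appendix shows that the necessary and sufficient conditions hold without them.

\emph{Compression.} Let $\Pi_t$ be the posterior of the current state and all private data, given the common data. If the other agents use the common data only through $\Pi_t$, the DP state is the triple formed by the private posterior, $\Pi_t$ and the agent's private data (Corollary~\ref{cor:sep}). Restricting all agents in this way does not raise the optimal team cost (Theorem~\ref{thm:team}). The latter proof uses neither DP nor measurable selection.

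\emph{Corrections.} Three auxiliary or further statements of \cite{cgd} cannot be proved as printed, and we refute them in Section~\ref{sec:ex}.
\begin{enumerate}
\item The private filter of \cite[Thms.~III.5, III.16]{cgd} needs the newly shared data as an additional argument. We supply it. The statement of \cite[Thm.~III.11]{cgd} is unaffected.
\item The posterior of the delayed state cannot in general replace $\Pi_t$ in the triple, contrary to \cite[Thm.~III.20(1),(3)]{cgd}.
\item The private data cannot in general be dropped from the triple, contrary to \cite[Thm.~III.21]{cgd}.
\end{enumerate}

\subsection{Literature Review}

\subsubsection{Best-Response DP}
The proof in \cite{cgd}, which has a companion in \cite{cgd0}, derives a Bayes recursion from densities. It then shows that the posterior is independent of the agent's strategy and is conditionally Markov. Necessity comes from interchanging an infimum over strategies with a conditional expectation. Further inductions give the information state form, the verification inequality and its equality case.

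The later papers \cite{cgd2,gdc} allow randomized policies and also start from a Bayes recursion with densities. The brief proof of \cite[Thm.~2]{gdc} gives the verification step and refers to earlier work for the filter and for necessity. In \cite{cgd2}, the delayed-state posterior is used under an injectivity condition. Charalambous and Stavrou \cite{cs} work with a change of measure.

That an agent faces an ordinary POMDP once the others are fixed goes back at least to Nair et al.\ \cite{nair}. One can combine this with the theory in \cite{str,bs}, but that only moves the filtering and DP arguments into the citation. We use the same enlarged state and cite no result on filtering or control. Strategy-independent beliefs and compressed best responses in more general models are studied in \cite{tot}.

\subsubsection{The Common Information Approach}
For finite spaces, the optimality of strategies based on $\Pi_t$ is due to Nayyar, Mahajan and Teneketzis \cite{nmt11,nmt13}, up to timing conventions. They introduce a coordinator and solve its POMDP by DP. Theorem~\ref{thm:team} reaches the structural conclusion on Borel spaces without that construction.

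\subsubsection{Classical Tools}
Our ingredients are old. Filters are built by disintegration in \cite[Ch.~10]{bs}. The gaps are the discrepancy functions of Markov control, and it is customary there to solve the recursion first and identify its solution afterwards; see \cite{hl}. The resampling step is a form of Blackwell's principle of irrelevant information \cite{bla}, combined with the familiar device of fixing a randomization; see \cite{fei}. Our contribution is the reduction of the results of \cite{cgd} to these few steps, and the counterexamples.

Section~\ref{sec:model} states the model. Section~\ref{sec:dp} proves the DP theorem, Section~\ref{sec:team} proves compression for the team, and Section~\ref{sec:ex} contains the examples.

\section{The Decentralized Stochastic Network}\label{sec:model}

\subsection{Notation}
All spaces are nonempty Borel spaces. Outside the Appendix, all maps and stochastic kernels are Borel. The probability measures on a Borel space form a Borel space. We write $Y_{s,t}=(Y_s,\dots,Y_t)$ and omit entries dated before time $1$. A superscript $-k$ collects all agents other than $k$. Observations, actions and private data without a superscript collect all agents.

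We use two facts from measure theory.
\begin{itemize}
\item[(F1)] Every kernel $m(dz,dh|c)$ equals $R(dz|c)F(dh|c,z)$ for some kernels $R$ and $F$ \cite[Cor.~7.27.1]{bs}. On finite spaces, $F$ is the usual quotient, defined arbitrarily where the denominator vanishes.
\item[(F2)] For every kernel $\kappa(d\delta|\pi)$ there is a map $\rho(\pi,a)$ such that $\rho(\pi,\cdot)$ carries Lebesgue measure on $[0,1]$ to $\kappa(\cdot|\pi)$ for each $\pi$ \cite[Lem.~3.22]{kal}.
\end{itemize}

\subsection{The Model}
There are $K$ agents, a horizon $n$ and a delay $T\ge1$. The initial state and observations $(X_1,Y_1)$ have a given law. Given everything up to and including the joint action $U_t$, the pair $(X_{t+1},Y_{t+1})$ has law
\begin{equation}\label{eq:dyn}
S_{t+1}(dx'|X_t,U_t)\prod_{j=1}^K Q^j_{t+1}(dy^j|x',U_t).
\end{equation}
The common data, the private data of agent $k$ and its information are
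\[
\Delta_t=(Y_{1,t-T},U_{1,t-T}),\qquad
\Lambda^k_t=(Y^k_{t-T+1,t},U^k_{t-T+1,t-1}),\qquad
I^k_t=(\Delta_t,\Lambda^k_t).
\]
Let $N^j_{t+1}=(Y^j_{t-T+1},U^j_{t-T+1})$ be the data that agent $j$ releases at time $t+1$, and let $N_{t+1}$ collect these. Up to the order of the entries,
\begin{equation}\label{eq:shift}
(\Lambda^j_t,U^j_t,Y^j_{t+1})=(N^j_{t+1},\Lambda^j_{t+1}),\qquad
\Delta_{t+1}=(\Delta_t,N_{t+1}).
\end{equation}
A strategy $\gamma^k$ is a sequence of maps with $U^k_t=\gamma^k_t(I^k_t)$. A profile $\gamma=(\gamma^1,\dots,\gamma^K)$ has cost
\[
J(\gamma)=\E^\gamma\sum_{t=1}^n\ell_t,\qquad \ell_t=\ell(t,X_t,U_t).
\]
The function $\ell$ is bounded from below. After adding a constant we may assume $\ell\ge0$. Expected costs may be infinite.

\begin{definition}[Team Equilibrium]
A \emph{best response} to $\gamma^{-k}$ is a minimizer of $J(\cdot,\gamma^{-k})$. A profile $\gamma$ is a \emph{team equilibrium} if $\gamma^k$ is a best response to $\gamma^{-k}$ for every $k$. It is \emph{team optimal} if it minimizes $J$.
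\end{definition}

\section{DP Equations and Information States}\label{sec:dp}

\subsection{Preliminaries}

One lemma supplies both the private and the centralized filter.

\begin{lemma}[Factorization]\label{lem:fac}
Given a kernel $M(dz,dh'|h,c)$, choose kernels $R,F$ by (F1) so that, for all probability measures $\xi$ and all $c$,
\begin{equation}\label{eq:fac}
\int\xi(dh)\,M(dz,dh'|h,c)=R(dz|\xi,c)\,F(dh'|\xi,c,z).
\end{equation}
Let $I,H,Z,H'$ be random variables, and let $\Xi$ and $C$ be functions of $I$. Suppose that $H$ has law $\Xi$ given $I$, and that $(Z,H')$ has law $M(\cdot|H,C)$ given $(I,H)$. Then $Z$ has law $R(\cdot|\Xi,C)$ given $I$, and $H'$ has law $F(\cdot|\Xi,C,Z)$ given $(I,Z)$.
\end{lemma}

\begin{proof}
For $f\ge0$, condition on $(I,H)$, then on $I$, and use \eqref{eq:fac}:
\[
\E f(I,Z,H')=\E\iint f(I,z,h')\,F(dh'|\Xi,C,z)\,R(dz|\Xi,C).
\]
Functions $f$ that do not depend on $h'$ give the first claim. By that claim the right side equals $\E\int f(I,Z,h')F(dh'|\Xi,C,Z)$, which gives the second.
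\end{proof}

\subsection{The Private Information State}

Fix an agent $k$ and arbitrary strategies $\gamma^{-k}$. The next definition lets us treat compressed and uncompressed common data at once.

\begin{definition}[Common Statistic]\label{def:stat}
A sequence $\Phi_t=\phi_t[\Delta_t]$ is a \emph{common statistic} for $\gamma^{-k}$ if there are maps $G_t$ and $g^j_t$ such that, for all values of the data,
\[
\Phi_{t+1}=G_t(\Phi_t,N_{t+1}),\qquad
\gamma^j_t(\Delta_t,\Lambda^j_t)=g^j_t(\Phi_t,\Lambda^j_t)\quad(j\ne k).
\]
\end{definition}

The choice $\Phi_t=\Delta_t$ is always allowed, and it is the one that yields \cite[Thm.~III.11]{cgd}. Fix a common statistic. What is hidden from agent $k$, and what it learns next, are
\[
H_t=(X_t,\Lambda^{-k}_t),\qquad Z_{t+1}=(Y^k_{t+1},N^{-k}_{t+1}).
\]
By \eqref{eq:shift}, $I^k_{t+1}=(I^k_t,U^k_t,Z_{t+1})$.

For $h=(x,\lambda^{-k})$, let $v=v_t(h,\phi,u)$ be the joint action with $v^k=u$ and $v^j=g^j_t(\phi,\lambda^j)$ for $j\neq k$. Draw the next state and observations from \eqref{eq:dyn} at $(x,v)$, and sort the entries by \eqref{eq:shift}. This defines a kernel $M_t(dz,dh'|h,\phi,u)$. Under any $\gamma^k$, the pair $(Z_{t+1},H_{t+1})$ has law $M_t(\cdot|H_t,\Phi_t,U^k_t)$ given $(I^k_t,H_t)$.

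Let $R_t,F_t$ be the factors of $M_t$ in \eqref{eq:fac}, with $c=(\phi,u)$. Thus $R_t(dz|\xi,\phi,u)$ is the law of $z$ under
\begin{equation}\label{eq:R}
Q^k_{t+1}(dy^k|x',v)\,S_{t+1}(dx'|x,v)\,\xi(dx,d\lambda^{-k}).
\end{equation}
Let $\xi_1[i]$ be a conditional law of $H_1$ given $I^k_1=i$. For all $i=(\delta,\lambda^k)$, $u$ and $z$, define
\begin{equation}\label{eq:filter}
\xi_{t+1}[i,u,z]=F_t(\cdot|\xi_t[i],\phi_t[\delta],u,z),\qquad
b_t(i)=(\xi_t[i],\phi_t[\delta],\lambda^k).
\end{equation}
Write $\Xi^k_t=\xi_t[I^k_t]$ and $B_t=b_t(I^k_t)=(\Xi^k_t,\Phi_t,\Lambda^k_t)$. Both $N_{t+1}$ and $\Lambda^k_{t+1}$ can be read from $(\Lambda^k_t,U^k_t,Z_{t+1})$. Hence there are maps $\beta_t$ with
\begin{equation}\label{eq:beta}
b_{t+1}(i,u,z)=\beta_t(b_t(i),u,z).
\end{equation}
None of $R_t,\xi_t,b_t,\beta_t$ involves $\gamma^k$.

Let $\Prb^{\gamma^k}$ be the law of the network under $(\gamma^k,\gamma^{-k})$. Let $\Prb^{\gamma^k}_{t,i}$ be its law when it is started at time $t$ with $I^k_t=i$ and $H_t\sim\xi_t[i]$. This start specifies the state and the data of every agent, because $(I^k_t,H_t)=(X_t,\Delta_t,\Lambda_t)$.

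\begin{lemma}[Private Posterior]\label{lem:priv}
Let $\gamma^k$ be any strategy. Under $\Prb^{\gamma^k}$, and under each $\Prb^{\gamma^k}_{t,i}$ for $s\ge t$, the following hold given $I^k_s$: the variable $H_s$ has law $\Xi^k_s$, and, if $s<n$, the variable $Z_{s+1}$ has law $R_s(\cdot|\Xi^k_s,\Phi_s,U^k_s)$.
\end{lemma}

\begin{proof}
The claim about $H_s$ holds at the starting time by construction. If it holds at $s$, apply Lemma~\ref{lem:fac} with $I=I^k_s$ and $C=(\Phi_s,U^k_s)$. This gives the law of $Z_{s+1}$. It also gives the claim about $H_{s+1}$, since $(I^k_s,Z_{s+1})$ determines $U^k_s$ and so carries the same information as $I^k_{s+1}$.
\end{proof}

So the private posterior does not depend on the agent's strategy, and by \eqref{eq:beta} the process $B_t$ is a Markov process controlled by $U^k_t$.

\subsection{Necessary and Sufficient Conditions}

\begin{definition}[Value Process]
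The cost-to-go of $\gamma^k$ and the value process of agent $k$ are
\[
J^{\gamma^k}_t(i)=\E^{\gamma^k}_{t,i}\sum_{s=t}^n\ell_s,\qquad
\mathcal V_t(i)=\inf_{\gamma^k}J^{\gamma^k}_t(i).
\]
\end{definition}

By Lemma~\ref{lem:priv} and \eqref{eq:dyn}, $J_t^{\gamma^k}(I^k_t)$ is a version of $\E^{\gamma^k}\{\sum_{s\ge t}\ell_s\mid I^k_t\}$, whatever strategy was used before time $t$. Thus $\mathcal V_t$ is the value process of \cite[Def.~III.9]{cgd}, and it does not depend on that earlier strategy.

For $b=(\xi,\phi,\lambda^k)$ put $\bar\ell_t(b,u)=\int\ell(t,x,v_t(h,\phi,u))\,\xi(dh)$. The DP equations are
\begin{equation}\label{eq:dp}
W_t(b,u)=\bar\ell_t(b,u)+\int V_{t+1}(\beta_t(b,u,z))\,R_t(dz|\xi,\phi,u),\qquad
V_t(b)=\inf_uW_t(b,u).
\end{equation}
Here and below, terms with index $n+1$ are zero. These equations define $V_n,\dots,V_1$ in turn.

\begin{assumption}[Measurable Minimizers]\label{ass}
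Each $V_t$ is Borel, and there is a Borel map $\alpha_t$ with $W_t(b,\alpha_t(b))=V_t(b)$ for all $b$.
\end{assumption}

This is the kind of hypothesis presupposed in \cite[Rem.~III.15]{cgd}. It is automatic for finite action sets, and the Appendix dispenses with it.

\begin{theorem}[DP Characterization of Team Equilibrium]\label{thm:main}
Fix $k$, $\gamma^{-k}$ and a common statistic, and let Assumption~\ref{ass} hold.

(1) \emph{Necessity.} We have $\mathcal V_t(i)=V_t(b_t(i))$ for all $t$ and $i=(\delta,\lambda^k)$. The value process is the unique solution of
\begin{equation}\label{eq:hist}
\mathcal V_t(i)=\inf_u\Big\{\bar\ell_t(b_t(i),u)+\int\mathcal V_{t+1}(i,u,z)\,R_t(dz|\xi_t[i],\phi_t[\delta],u)\Big\}.
\end{equation}

(2) \emph{Verification.} We have $V_t(b_t(i))\le J^{\gamma^k}_t(i)$ for all $\gamma^k,t,i$. Equality holds if $\gamma^k$ attains the infima in the DP equations from time $t$ on.

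(3) \emph{Structure.} The strategy $U^k_t=\alpha_t(\Xi^k_t,\Phi_t,\Lambda^k_t)$ is a best response among all strategies. The last rule can be chosen to depend on $(\Xi^k_n,\Phi_n)$ only.

(4) \emph{Equilibrium.} A strategy $\gamma^k$ is a best response if, for every $t$, its action minimizes $W_t(B_t,\cdot)$ almost surely under $\Prb^{\gamma^k}$. The converse holds when $J(\gamma^k,\gamma^{-k})<\infty$.

Consequently, when the hypotheses hold for each agent, a profile of finite cost is a team equilibrium if and only if every agent almost surely attains the infima in its own DP equations.
\end{theorem}

\begin{proof}
Take any $\gamma^k$ and define the gaps $A_s=W_s(B_s,U^k_s)-V_s(B_s)\ge0$, with $\infty-\infty=0$. Under each law in Lemma~\ref{lem:priv}, conditioning on $I^k_s$ gives
\[
\E\,\ell_s+\E\,V_{s+1}(B_{s+1})=\E\,W_s(B_s,U^k_s)=\E\,V_s(B_s)+\E\,A_s .
\]
Substitute this into the expected total cost for $s=n,n-1,\dots$ in turn. No subtraction is involved, so infinite terms are harmless. We obtain
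\begin{equation}\label{eq:key}
J^{\gamma^k}_t(i)=V_t(b_t(i))+\sum_{s=t}^n\E^{\gamma^k}_{t,i}A_s,\qquad
J(\gamma^k,\gamma^{-k})=\E\,V_1(B_1)+\sum_{s=1}^n\E^{\gamma^k}A_s .
\end{equation}
In each identity the first term on the right does not depend on $\gamma^k$. The gaps are nonnegative, and they all vanish for the strategy $U^k_s=\alpha_s(B_s)$. This proves (2), (4), the equality $\mathcal V_t=V_t\circ b_t$ and the first assertion of (3).

By \eqref{eq:beta}, equation \eqref{eq:dp} at $b=b_t(i)$ is \eqref{eq:hist}. Its solution is unique because it expresses $\mathcal V_t$ through $\mathcal V_{t+1}$. Finally, $W_n$ does not involve $\lambda^k$, so that argument of $\alpha_n$ can be frozen at any value.
\end{proof}

\begin{remark}[Relation to the Statements of \cite{cgd}]
Take $\Phi_t=\Delta_t$ and insert \eqref{eq:R} into \eqref{eq:hist}. The result is the DP equation of \cite[Thm.~III.11]{cgd}. Parts (1.1) and (1.2) of that theorem are our (1) and (3), and its part (2) is our (2) and (4). As usual when there are ties, the structural claim means that a best response can be chosen in the stated form. Equation \eqref{eq:dp} gives \cite[Thms.~III.16, III.17]{cgd}, with the filter \eqref{eq:filter}.

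There is one notational difference when $T\ge2$. We read $u^{-k}_{t-T+1}$ from $\lambda^{-k}_t$, whereas \cite{cgd} recomputes it from $\gamma^{-k}_{t-T+1}$. By Lemma~\ref{lem:priv}, $\Xi^k_t$ is almost surely concentrated on lists for which the two agree. So the equations coincide, for every $u$, outside a set of histories that is null under every $\gamma^k$.
\end{remark}

\subsection{Centralized Information States and Separated Strategies}

Let $\Sigma_t=(X_t,\Lambda_t)$, and let $\Pi_1$ be the law of $\Sigma_1$. Suppose that $\Pi_t$ is the law of $\Sigma_t$ given $\Delta_t$, and that the rules at time $t$ have the form
\begin{equation}\label{eq:sep}
U^j_t=g^j_t(\Pi_t,\Lambda^j_t),\qquad j=1,\dots,K.
\end{equation}
By \eqref{eq:dyn} and \eqref{eq:shift}, the law of $(N_{t+1},\Sigma_{t+1})$ given $(\Delta_t,\Sigma_t)$ is then a kernel in $(\Sigma_t,\Pi_t)$. Apply Lemma~\ref{lem:fac} with $I=\Delta_t$, $H=\Sigma_t$ and $\Xi=C=\Pi_t$. It gives a map $G_t$ such that
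\begin{equation}\label{eq:pi}
\Pi_{t+1}:=G_t(\Pi_t,N_{t+1})
\end{equation}
is the law of $\Sigma_{t+1}$ given $\Delta_{t+1}$. We call a profile \emph{separated} if \eqref{eq:sep} holds at all times, with $\Pi_t$ computed by \eqref{eq:pi}. The maps $G_t$ are part of the agents' strategies and stay fixed when one agent deviates.

In \cite{cgd} the rules \eqref{eq:sep} also have the argument $\Xi^j_t$. Under the profile itself, $\Xi^j_t$ is obtained by conditioning $\Pi_t$ on $\Lambda^j_t$, so by (F1) it is a function of the other two arguments. We use this same function on null histories, where conditional laws are otherwise unspecified, and then the two classes agree. After a deviation by agent $k$, its true posterior $\Xi^k_t$ can differ from this function, and so it remains in the DP state.

Let $\Theta_t=\theta_t[\Delta_t]$ be the law of $X_{t-T}$ given $\Delta_t$, taken to be constant for $t\le T$.

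\begin{corollary}[Compressed DP States]\label{cor:sep}
Let Assumption~\ref{ass} hold for the statistic in question.

(1) For a separated profile, Theorem~\ref{thm:main} applies to each agent with state $(\Xi^k_t,\Pi_t,\Lambda^k_t)$.

(2) If each $\Delta_t$ is a Borel function of $\Theta_t$, it applies to every profile with state $(\Xi^k_t,\Theta_t,\Lambda^k_t)$.

(3) If functions of $(\xi_t[i],\theta_t[\delta],\lambda^k)$ solve \eqref{eq:hist} with $\Phi_t=\Delta_t$, then they equal the value process and the verification statement holds for them.
\end{corollary}

\begin{proof}
In (1) and (2), $\Pi_t$ and $\Theta_t$ respectively satisfy Definition~\ref{def:stat}. Part (3) follows from uniqueness in Theorem~\ref{thm:main}(1).
\end{proof}

Parts (2) and (3) are the conditional assertions \cite[Thm.~III.20(2)--(4)]{cgd}. The solution required in (3) need not exist, as Example~\ref{ex:theta} shows.

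\section{The Single Cost-to-Go and Optimality of Separated Strategies}\label{sec:team}

Corollary~\ref{cor:sep}(1) starts from a separated profile. We now show that such profiles lose nothing. The idea is to let the agents replace their common record by a fresh sample drawn given $\Pi_t$, and then to fix the random seed. Assumption~\ref{ass} is not used.

\begin{theorem}[Compression of the Common Data]\label{thm:team}
For every profile $\gamma$ there is a separated profile $\gamma'$ with $J(\gamma')\le J(\gamma)$. In particular, if a team optimal profile exists, as it does for finite spaces, then there is a separated one, and it is a team equilibrium.
\end{theorem}

\begin{proof}
Suppose that $\gamma$ satisfies \eqref{eq:sep} before time $t$, so that $\Pi_t$ is defined and is the law of $\Sigma_t$ given $\Delta_t$. We change $\gamma$ from time $t$ on so that \eqref{eq:sep} also holds at $t$ and the cost does not increase. Doing this for $t=1,\dots,n$ proves the theorem.

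Let $w(\pi,\delta)$ be the expected cost over $t,\dots,n$ when $\gamma$ is started at time $t$ with $\Sigma_t\sim\pi$ and common record $\delta$. This is a nonnegative Borel function. Given a map $r$ from posteriors to common records, let $\gamma^r$ agree with $\gamma$ before $t$ and use
\[
U^j_s=\gamma^j_s\big((r(\Pi_t),N_{t+1},\dots,N_s),\Lambda^j_s\big),\qquad s\ge t.
\]
This profile is admissible, since $\Delta_s$ determines $\Pi_t$, and it satisfies \eqref{eq:sep} at time $t$. Given $\Sigma_t$, the old record $\Delta_t$ affects the future only through the strategies. Hence the costs of $\gamma$ and $\gamma^r$ over $t,\dots,n$ are $\E\,w(\Pi_t,\Delta_t)$ and $\E\,w(\Pi_t,r(\Pi_t))$. Their earlier costs are equal.

Apply (F2) to the conditional law of $\Delta_t$ given $\Pi_t$. By Tonelli's theorem,
\[
\int_0^1\E\,w\big(\Pi_t,\rho(\Pi_t,a)\big)\,da=\E\,w(\Pi_t,\Delta_t).
\]
For some $a$ the integrand is at most the right side. Take $r=\rho(\cdot,a)$.
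\end{proof}

\section{Examples}\label{sec:ex}

Both examples have $K=2$, $n=3$, $T=2$ and finite spaces, so equilibria exist. Observations and actions that are not mentioned are constant, and all other actions are bits. Let $\ra$ be a fair bit. Let $\rc$ equal $\ra$ with probability $3/4$ and $1-\ra$ otherwise, the error being independent of $\ra$.

\begin{example}[$\Theta_t$ Cannot Replace $\Pi_t$]\label{ex:theta}
Let $\rb$ be a bit independent of $(\ra,\rc)$ with $\Prb\{\rb=1\}=3/4$. Take
\[
X_1=\ra,\quad X_2=X_3=(\ra,\rb),\qquad
Y^1_1=\rc,\quad Y^2_1=\ra,\quad Y^1_2=\rb,\quad Y^2_3=U^1_2 .
\]
For $\varepsilon\in\{0,1\}$, the total cost is
\[
9\cdot\one\{U^1_2\ne\ra\rb\}+3\cdot\one\{U^2_3\ne\rb\}+\varepsilon\cdot\one\{U^1_3\ne U^2_3\}.
\]

At time $2$, agent 1 knows $(\rb,\rc)$. Choosing $\rb\rc$ rather than the other bit lowers the conditional mean of the first term by at least $9/2$. The other terms total at most $4$. So every equilibrium has $U^1_2=\rb\rc$.

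At time $3$, agent 2 then knows $(\ra,\rc,\rb\rc)$. Choosing the likelier value of $\rb$ lowers the conditional mean of the second term by at least $3/2>\varepsilon$. So every equilibrium has $U^2_3=\rb$ when $\rc=1$, and $U^2_3=1$ when $\rc=0$.

Consider the two outcomes with $\ra=\rb=0$. Both have positive probability, and $U^2_3=1-\rc$ on them. On both, $\Theta_3$ is the point mass at $0$, the private data are $(Y^1_2,U^1_2)=(0,0)$, and $\Xi^1_3$ is the point mass at $X_3=(0,0)$, $Y^2_3=0$. Thus $(\Xi^1_3,\Theta_3,\Lambda^1_3)$ does not distinguish them.

If $\varepsilon=1$, agent 1 knows $(\ra,\rb,\rc)$ at time $3$ and must play $U^1_3=U^2_3$, which equals $1-\rc$ on these outcomes. Hence \emph{no equilibrium}, and no team optimal profile, has the form $U^k_t=g^k_t(\Xi^k_t,\Theta_t,\Lambda^k_t)$.

If $\varepsilon=0$, the rules above with $U^1_3=0$ are an equilibrium, by the same estimates. It does have that form, since $U^1_2$ is a function of $\Lambda^1_2$ and $U^2_3$ is a function of $\Xi^2_3$. So the hypothesis of \cite[Thm.~III.20(1)]{cgd} holds. Yet the cost-to-go of agent 1 at time $3$ is $3(1-\rc)$ on the two outcomes. It is not a function of $(\Xi^1_3,\Theta_3,\Lambda^1_3)$, contrary to parts (1) and (3) of that theorem.
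\end{example}

\begin{example}[$\Lambda^k_t$ Cannot Be Dropped]\label{ex:lambda}
Take $X_1=X_2=\ra$, $X_3=(\ra,U^1_2)$, $Y^1_1=\rc$ and $Y^1_2=\ra$. The only cost is paid at time $3$ and equals
\[
3\cdot\one\{U^2_3\ne\ra\}+\one\{U^2_3\ne U^1_2\}.
\]
At time $3$, agent 2 knows only $\rc$. Choosing $\rc$ saves $3/2$ on average in the first term and loses at most $1$ in the second. So every equilibrium has $U^2_3=\rc$, and therefore $U^1_2=\rc$.

This equilibrium is separated, since $\rc$ is part of $\Lambda^1_2$ and is the likelier value of $\ra$ under $\Pi_3$. But $\Pi_2$ is constant and $\Xi^1_2$ is the point mass at $X_2=\ra$. Hence $U^1_2$ is not a function of $(\Xi^1_2,\Pi_2)$, contrary to \cite[Thm.~III.21]{cgd}.

Also, $\Xi^2_3$ varies with the newly shared observation $Y^1_1=\rc$, although $\Xi^2_2$, $\Delta_2$, $U^2_2$ and $Y^2_3$ are constant. So the private filter must have the newly shared data among its arguments, as it does in \eqref{eq:filter}.
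\end{example}

\section{Conclusion}

The necessary and sufficient DP conditions of \cite{cgd} follow from the factorization \eqref{eq:fac} and the identity \eqref{eq:key}. Compression into a private posterior, a centralized posterior and private data is valid when the centralized posterior is $\Pi_t$, and its optimality for the team follows by resampling. In general $\Pi_t$ cannot be replaced by $\Theta_t$, and the private data must be kept.

\section{Appendix}

\subsection{Theorem~\ref{thm:main} Without Assumption~\ref{ass}}

We show that parts (1), (2) and (4) hold without Assumption~\ref{ass}. We also show that a best response of the form in (3) exists whenever the infima in \eqref{eq:dp} are attained. Strategies are still required to be Borel.

A function $f$ with values in $[0,\infty]$ is \emph{lower semianalytic} if each set $\{f<c\}$ is analytic. We use the following facts from \cite[Sec.~7.7, in particular Lemmas~7.27, 7.30 and Props.~7.45, 7.47, 7.48, 7.50]{bs}.
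\begin{itemize}
\item[(a)] Lower semianalytic functions include the nonnegative Borel functions and are universally measurable. They are closed under sums, composition with Borel maps, integration against Borel kernels and partial infima.
\item[(b)] Iterated integration against Borel kernels is valid for nonnegative universally measurable functions.
\item[(c)] For lower semianalytic $f(b,u)$ and $\eta>0$, there is a universally measurable $\alpha$ with $f(b,\alpha(b))\le\inf_uf(b,u)+\eta$ for all $b$. It can be chosen to attain the infimum wherever the infimum is attained.
\item[(d)] A universally measurable map between Borel spaces agrees almost everywhere, for any given probability measure, with a Borel map.
\end{itemize}

By (a) and downward induction, $W_t$ and $V_t$ are lower semianalytic, so \eqref{eq:dp} is well defined. By (b), the derivation of \eqref{eq:key} is unchanged. This gives (2).

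Fix $\eta>0$ and choose $\alpha_s$ for each $W_s$ by (c). Fix also a starting law, either the original one or that given by a pair $(t,i)$. The law of $B_s$ depends only on the rules used before time $s$. Going forward in time, we can therefore use (d) to replace each $\alpha_s$ by a Borel map that equals it almost surely at $B_s$. The resulting strategy has $A_s\le\eta$ almost surely for all $s$. Letting $\eta\downarrow0$ in \eqref{eq:key} gives
\[
\mathcal V_t(i)=V_t(b_t(i)),\qquad \inf_{\gamma^k}J(\gamma^k,\gamma^{-k})=\E\,V_1(B_1).
\]
Together with \eqref{eq:key}, these prove (1) and (4).

If the infima are attained, the same construction gives $A_s=0$ almost surely, and hence a best response that depends on $B_s$ only. At $s=n$, apply (c) and (d) to $W_n$ as a function of $((\xi,\phi),u)$ to obtain a rule free of $\lambda^k$. \hfill$\square$

\end{document}
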